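# The Price of Shrink-Resistance in Participatory Budgeting With Multiple Degrees of Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting (PB) with multiple degrees of projects, each of $n$ voters approves a range of costs for each of $m$ projects. Sreedurga (2023) calls a rule *shrink-resistant* if its outcome survives when a voter moves her bounds closer to the chosen cost, and states that four utilitarian rules have this property. Under that definition, which also covers ranges that miss the chosen cost, three of the four rules fail it. We determine how much welfare any shrink-resistant rule must lose, assuming that no single degree exceeds the budget.

For deterministic rules, the best approximation ratio lies between $(m-1)n$ and $mn$ for cardinal utility, and equals $2n$ for cost utility when $m\ge3$. With randomization, these ratios become $\Theta(\sqrt{mn\log(2\min\{m,n\})})$ and $\Theta(\min\{n,\sqrt{mn}\})$. For cost capped utility the ratio is $\Theta(\min\{n,\log m\})$ with or without randomization, and it is $(1+o(1))\ln m$ when $m$ and $n/\ln m$ tend to infinity. The lower bounds are unconditional, and the matching rules run in polynomial time.

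## 1 Introduction

Participatory budgeting lets the residents of a community decide which public projects receive money. Often a project can be built to several standards, and the decision must also fix how much it receives. Following a suggestion of Aziz and Shah [2], Sreedurga [1] extended the approval-based framework of Talmon and Faliszewski [3] to this setting. Each project has several permissible costs, called *degrees*, and each voter approves a range of them. That paper studies four utility notions and tests their utilitarian rules against eight axioms.

One of these axioms is shrink-resistance: if a voter moves her bounds towards the outcome, the outcome should stand. It is a relative of Maskin monotonicity [4, 5]. Proposition 9 of [1] states that all four rules satisfy it. This is true when every project has one positive degree. With several degrees, however, a voter may lower her request for an unfunded project and thereby create a cheap, popular option. We show that this breaks three of the four rules. We then ask how close any other rule can come to their welfare while satisfying the axiom.

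The welfare cost of proportionality has been studied in indivisible PB [6, 7] and in divisible budget aggregation [8]. For single-winner elections, Procaccia [9] gave tight bounds on approximating scoring rules by strategyproof lotteries. His square-root bound for plurality is the closest precedent for our randomized bounds. We know of no earlier welfare bounds for shrink-resistant rules, either in [1] or in the subsequent thesis [10].

**Our contributions.** We call the best approximation ratio of a shrink-resistant rule the *price* of the axiom. Table 1 gives the price for all four notions. The deterministic lower bounds allow rules with ties. The randomized lower bounds require only that moving towards an outcome never makes it less likely. For cost and cost capped utility they need even less: that asking for more money for a project never lowers its funding, in the sense of stochastic dominance.

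| Utility notion | Deterministic rules | Randomized rules |
|---|---|---|
| Cardinal | between $(m-1)n$ and $mn$ | $\Theta\big(\sqrt{mn\log(2\min\{m,n\})}\big)$ |
| Cost | exactly $2n$ for $m\ge3$ | $\Theta(\min\{n,\sqrt{mn}\})$ |
| Cost capped | $\Theta(\min\{n,\log m\})$ | $\Theta(\min\{n,\log m\})$ |
| Cost capped, as $m\to\infty$ and $n/\ln m\to\infty$ | $(1+o(1))\ln m$ | $(1+o(1))\ln m$ |
| Distance | $1$ | $1$ |

*Table 1: The price of shrink-resistance for $m\ge 2$ projects, when every degree costs at most the budget. The budget and the number of degrees are unrestricted.*

**Organization of the paper.** Section 2 gives the model and the axiom. Section 3 treats deterministic rules, one utility notion at a time. Section 4 treats randomized rules, and Section 5 concludes.

## 2 Model

We follow [1] and identify each degree with its cost. There are a budget $b$, $n$ voters and $m\ge2$ projects. Project $j$ has a set of degrees $D_j\subseteq\{0,1,\dots,b\}$ that contains $0$. Voter $i$ reports bounds $l_i(j)\le h_i(j)$ from $D_j$. She *accepts* the costs between her bounds, and she *asks for* $y$ if both bounds equal $y$.

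A *valid set* $S$ picks a degree $S_j\in D_j$ for every project, with $\sum_jS_j\le b$. Project $j$ is *funded* if $S_j>0$.

### 2.1 The PB Rules

Utilities add over projects. From project $j$, voter $i$ derives the following.

1. **Cardinal utility:** $1$ if $S_j>0$ and she accepts $S_j$, and $0$ otherwise.
2. **Cost utility:** $S_j$ if she accepts $S_j$, and $0$ otherwise.
3. **Cost capped utility:** $\min\{S_j,h_i(j)\}$ if $S_j\ge l_i(j)$, and $0$ otherwise.
4. **Distance disutility:** $(l_i(j)-S_j)^++(S_j-h_i(j))^+$, where $x^+=\max\{x,0\}$.

The *welfare* of $S$ is the total utility of the voters, and $OPT$ is its maximum over valid sets. The rules $R_{|S|}$, $R_{c(S)}$ and $R_{\widehat{c(S)}}$ select the sets of maximum welfare under the first three notions. The rule $R_{\|\,\|}$ selects the sets of minimum total disutility.

In general, a *deterministic* rule selects a nonempty family of valid sets, and it is *resolute* if it always selects exactly one. A *randomized* rule outputs a random valid set.

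### 2.2 Shrink-Resistance

A *shift towards* $S$ changes one voter's range for one project $j$, so that each new bound lies weakly between the corresponding old bound and $S_j$.

**Definition 1 (Shrink-resistant).** A deterministic rule is *shrink-resistant* if every selected set $S$ remains selected after a shift towards $S$. A randomized rule is *shrink-resistant* if, for every valid $S$, a shift towards $S$ never decreases the probability of $S$.

The first part is Definition 2 of [1]. The second part is satisfied by every lottery over resolute shrink-resistant rules whose probabilities do not depend on the votes.

The shifted range need not contain $S_j$. The informal description in [1] speaks of narrowing a range, but the definition has no such restriction, and the proof of Proposition 9 there explicitly treats ranges that miss $S_j$. If only ranges containing $S_j$ could be shifted, all four rules would comply. Our results concern the axiom as defined.

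**Proposition 1.** *The rules $R_{|S|}$, $R_{c(S)}$ and $R_{\widehat{c(S)}}$ are not shrink-resistant.*

*Proof.* Let $b=3$, $D_1=\{0,2\}$ and $D_2=\{0,1,2\}$. A single voter asks for $2$ on both projects, and all three rules select $(2,0)$. If she asks for $1$ on the second project instead, then $(2,1)$ is strictly better under all three notions. ∎

**Definition 2 (Price).** A deterministic rule has *ratio* $\rho$ if every selected set has welfare at least $OPT/\rho$. A randomized rule has ratio $\rho$ if its expected welfare is at least $OPT/\rho$ on every instance. For distance disutility, we require at most $\rho$ times the minimum instead. The deterministic (randomized) *price* is the infimum ratio of a deterministic (randomized) shrink-resistant rule on instances with $n$ voters and $m$ projects.

The assumption that every degree is affordable is needed. Suppose two projects have degrees $0,b,b+1$, and one voter asks for $b+1$ on both. A selected set leaves one of them unfunded. If she then asks for $b$ on that project, the set has welfare zero while $OPT>0$.

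## 3 Deterministic Rules

### 3.1 Cardinal Utility

We begin with a rule that is used throughout. Let $\bar h_j=\max_i h_i(j)$. The rule **LargestFirst** scans the pairs $(j,y)$ with $0<y\in D_j$ by nonincreasing $y$, breaking ties by project index. A pair is *eligible* if $y\le\bar h_j$. An eligible pair of a still unfunded project is granted if $y$ fits in the remaining budget, and refused otherwise.

**Lemma 1.** *LargestFirst is resolute and shrink-resistant. The projects $j$ that it funds at exactly $\bar h_j$ have total cost at least $\min\{b/2,\sum_j\bar h_j\}$.*

*Proof.* The output satisfies $S_j\le\bar h_j$. After a shift towards $S$, the new $\bar h_j$ lies between $S_j$ and the old one. So no pair becomes eligible and every granted pair stays eligible, and the scan grants the same pairs.

Until the first refusal, every granted pair has the form $(j,\bar h_j)$. If there is no refusal, their total cost is $\sum_j\bar h_j$. Otherwise, let $y$ be the first refused cost and $\sigma$ the amount spent before it. As $y\le b$, some pair was granted earlier, so $\sigma\ge y$. Since $\sigma+y>b$, we get $\sigma>b/2$. ∎

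**Theorem 1.** *For cardinal utility, the deterministic price is at least $(m-1)n$ and at most $mn$.*

*Proof.* Some voter accepts $\bar h_j$. Hence LargestFirst has welfare at least $1$ whenever $OPT>0$, and $OPT\le mn$.

For the lower bound, let $b=mn$ and $D_j=\{0,n\}\cup\{b-n+1,\dots,b\}$. Voter $i$ asks for $b-n+i$ on every project. A rule with finite ratio selects a set $S$ of positive welfare. This set funds one project at a cost above $b-n$, so it funds nothing else and has welfare $1$.

Now let all voters ask for $n$ on the other projects. These are shifts towards $S$, so $S$ remains selected, still with welfare $1$. Funding the other projects gives welfare $(m-1)n$. ∎

### 3.2 Cost Utility

**Theorem 2.** *LargestFirst has ratio $2n$ for both cost utility and cost capped utility. For cost utility and $m\ge3$, the deterministic price is exactly $2n$.*

*Proof.* Under both notions, $OPT\le n\min\{b,\sum_j\bar h_j\}$, and funding $j$ at $\bar h_j$ yields welfare at least $\bar h_j$. Lemma 1 gives the upper bound.

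For the lower bound, take $B\ge n$, $b=2B$ and $D_j=\{0,B,B+1,\dots,B+n\}$. Voter $i$ asks for $B+i$ on every project. A selected set of positive welfare funds one project at a cost above $B$ and nothing else, so its welfare is at most $B+n$. Let all voters ask for $B$ on two unfunded projects. The set remains selected, while $OPT\ge 2nB$. Letting $B\to\infty$ completes the proof. ∎

### 3.3 Cost Capped Utility

Under this notion a voter keeps her utility when a project is overfunded, so requests that are merely distinct no longer make an instance hard. We spread them over many orders of magnitude, as in the equal-revenue distributions of auction theory.

**Lemma 2.** *Let $M\ge2$ be an integer and $\theta=1+n/\ln M$. There are a budget $b$ and integers $b/M=y_1<\dots<y_n\le b$ with the following property. If a project has degrees $0,y_1,\dots,y_n$ and each voter $i$ asks for $y_i$, then each degree $y$ yields cost capped welfare at most $\theta y$.*

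*Proof.* Let $b$ be a large multiple of $M$, and put $y_i=\lceil (b/M)M^{(i-1)/n}\rceil$. The degree $y_i$ yields $y_1+\dots+y_i$. As $b\to\infty$, the ratio of this sum to $y_i$ tends to
$$\sum_{d=0}^{i-1}M^{-d/n}<\frac1{1-M^{-1/n}}\le\theta .$$
The last step uses $1/(1-e^{-x})\le1+1/x$ for $x>0$. ∎

We call such a project a *ladder*.

**Theorem 3.** *For cost capped utility and $m\ge4$, the deterministic price is at least $\big(1/n+1/\ln\lfloor m/2\rfloor\big)^{-1}$.*

*Proof.* Let $M=\lfloor m/2\rfloor$ and make every project a ladder. A selected set has welfare at most $\theta b$ and funds at most $M$ projects. Let all voters ask for $b/M$ on $M$ unfunded projects. The set remains selected with the same welfare, while $OPT\ge nb$. The ratio is therefore at least $n/\theta$. ∎

We now match the leading constant. Our rule maximizes a score over a family of sets that does not depend on the votes, in the manner of maximal-in-range mechanisms [11, 12]. The score also counts voters who want more than they get, although they may have no utility. We therefore value money slightly convexly. If such voters dominated the score, it could be raised by concentrating the budget on fewer projects.

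**Theorem 4.** *For cost capped utility, there is a resolute, shrink-resistant, polynomial-time rule with ratio $\ln m+O\big((\ln m)^{12/13}\big)$.*

*Proof.* Let $g=\max\{8,\lceil(\ln m)^{1/13}\rceil\}$. We divide the positive costs into *bands*. Band $k$ has a *ceiling* $p_k$, and contains the costs that are at most $p_k$ and above the next smaller ceiling. The last band extends down to zero.

- There are three *coarse* bands, with indices $g^6,g^7,g^8$ and ceilings $b,\ b/g^5,\ b/g^{10}$.
- The *fine* bands have consecutive indices $g^9,\dots,K$. Put $\nu=b/(g^{15}m)$, $p_{g^9}=b/g^{15}$ and $p_{k+1}=p_k-\nu\lfloor p_k/(g\nu)\rfloor$. We stop at the first index $K\ge g^9$ with $p_K\le b/(gm)$.

Fine ceilings are positive multiples of $\nu$. For fine $k<K$ we have $p_k>g^{14}\nu$, and so
$$(1-1/g)\,p_k\le p_{k+1}\le(1-1/g+g^{-14})\,p_k .$$
As $p_{g^9}=m\nu$, this gives $(K-g^9)(1/g-g^{-14})\le\ln m$. Using $\ln m\le g^{13}$, we obtain
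$$K\le g\ln m+g^{13}\le 2g^{14}.\tag{1}$$

Define $\phi(0)=0$, $\phi(y)=p_k/k$ in band $k<K$, and $\phi(y)=y/K$ in band $K$. The function $\phi$ is nondecreasing. For $y$ in band $k$,
$$\frac yk\le\phi(y)\le\frac{p_k}k,\qquad \phi(y)\le \frac yg,\qquad\text{and}\qquad \phi(y)\le\frac{y}{(1-1/g)k}\ \text{ if $k$ is fine}.\tag{2}$$

A *top degree* is the most expensive degree of a project within some band. A set is *admissible* if its positive entries are top degrees, their ceilings sum to at most $b$, and they lie either all in the same coarse band or all in fine bands. Admissible sets are valid. Put
$$\Phi_j(y)=\sum_i\phi(\min\{h_i(j),y\}).$$
The rule outputs the lexicographically first admissible set $S$ maximizing the score $\sum_j\Phi_j(S_j)$. Let $V$ be its score and $U$ its welfare.

**Shrink-resistance.** Lower bounds do not affect scores. If an upper bound rises from $h$ to $h'\le S_j$, every score rises by at most $\phi(h')-\phi(h)$, and the score of $S$ rises by exactly this amount. If it falls to $h'\ge S_j$, no score rises and that of $S$ is unchanged. In both cases $S$ remains the first maximizer.

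**Running time.** For a coarse band $k$, we take the best $b/p_k$ projects. For the fine bands, we use the knapsack dynamic program over $b/\nu=g^{15}m$ units. Ties are resolved by fixing one entry at a time.

**Rounding.** Suppose some projects are each given a fine top degree $z_j$, with ceiling $\hat z_j$, and a fraction $\lambda_j\in[0,1]$. We claim that
$$\sum_j\lambda_j\hat z_j\le b\quad\Longrightarrow\quad\sum_j\lambda_j\Phi_j(z_j)\le(1+2g^{-15})V.\tag{3}$$
Take these projects by nonincreasing $\Phi_j(z_j)/\hat z_j$ until the next ceiling does not fit. Either all are taken, or their ceilings fill more than $(1-g^{-15})b$. In both cases the resulting admissible set has at least a $1-g^{-15}$ share of the optimal fractional score. This proves (3).

**Bounding $OPT$ by $V$.** Let $S^*$ be optimal. Then $OPT$ is at most the sum of the *terms* $\min\{h_i(j),S^*_j\}$, each of which is a degree of its project.

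Fix a coarse band $k$. A project with a term in this band has $S^*_j>p_k/g^5$, so there are fewer than $g^5b/p_k$ such projects. The best $b/p_k$ of them carry at least a $g^{-5}$ share of the terms in the band. Funding them at their top degrees in the band is admissible. By (2), the terms in this band therefore sum to at most $g^5kV\le g^{13}V$.

For a project with terms in fine bands, let $z_j$ be the top degree in the band of its largest such term. By (2), these terms sum to at most $K\Phi_j(z_j)$. Also $\hat z_j\le S^*_j/(1-1/g)+b/(gm)$, so $\sum_j\hat z_j\le(1+3/g)b$. Applying (3) with $\lambda_j=1/(1+3/g)$, all the fine terms sum to at most $(1+4/g)KV$. With (1), we get
$$OPT\le(1+4/g)\,(g\ln m+4g^{13})\,V.\tag{4}$$

**Bounding $V$ by $U$.** For a funded project $j$, let $k_j$ be the band of $S_j$ and $a_j$ the number of voters with $h_i(j)>S_j$. Put
$$u_j=\sum_{i:\,h_i(j)\le S_j}h_i(j),\qquad r_j=\sum_{i:\,h_i(j)\le S_j}\phi(h_i(j)).$$
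Then $U\ge\sum_ju_j$ and $V=\sum_j(r_j+a_j\phi(S_j))$.

If $a_j>0$, let $k'_j$ be the band of the smallest upper bound exceeding $S_j$, and let $S'_j$ be the top degree in that band. Since $S_j$ is a top degree, $k'_j<k_j$. Hence
$$\Phi_j(S'_j)=r_j+a_j\,p_{k'_j}/k'_j .$$
Put $\lambda_j=p_{k_j}/p_{k'_j}\le1$. We consider two cases.

*Case 1: $k'_j$ is coarse.* Fix a coarse band $k'$ and consider the projects with $k'_j=k'$. They satisfy $k_j\ge gk'$ and $\sum\lambda_j\le b/p_{k'}$. Fund at $S'_j$ the $b/p_{k'}$ of them with the largest $a_j$, or all of them if there are fewer. This set is admissible, so
$$V\ge\sum\lambda_ja_j\,p_{k'}/k'\ge g\sum a_j\phi(S_j).$$
Over the three coarse bands, the quantities $a_j\phi(S_j)$ thus sum to at most $3V/g$.

*Case 2: $k'_j$ is fine.* Let $F$ be the set of these projects. If $F\neq\emptyset$, all funded degrees of $S$ are fine. For $j\in F$, let $d=k_j-k'_j\ge1$, so that $\lambda_j\ge1-d/g$. Then
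$$\Delta_j:=\lambda_j\Phi_j(S'_j)-\Phi_j(S_j)\ \ge\ a_jp_{k_j}\Big(\frac1{k'_j}-\frac1{k_j}\Big)-\frac{d\,r_j}g\ \ge\ d\Big(\frac{a_j\phi(S_j)}{k_j}-\frac{r_j}g\Big).$$
It follows that $a_j\phi(S_j)\le k_jr_j/g+K\Delta_j^+$. Apply (3) with $(S'_j,\lambda_j)$ for the projects in $F$ with $\Delta_j>0$, and with $(S_j,1)$ for the other funded projects. This gives $\sum_{F}\Delta_j^+\le2g^{-15}V$. By (1), $K\sum_F\Delta_j^+\le4V/g$.

It remains to bound $r_j$. For $j\in F$, (2) gives $k_jr_j\le u_j/(1-1/g)$. As $k_j\ge g^9$, we get $r_j+k_jr_j/g\le(1+3/g)u_j/g$. For the other projects, (2) gives $r_j\le u_j/g$. Adding up,
$$V\le(1+3/g)\,U/g+7V/g .$$
Together with (4), this yields
$$OPT\le\frac{(1+3/g)(1+4/g)}{1-7/g}\,(\ln m+4g^{12})\,U=\big(\ln m+O(g^{12})\big)U.\qquad∎$$

### 3.4 Distance Disutility

For this notion, the statement in [1] is correct. We include a proof that accounts for the competing sets.

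**Proposition 2.** *The rule $R_{\|\,\|}$ is shrink-resistant, also with lexicographic tie-breaking. Both prices therefore equal $1$.*

*Proof.* Consider the term $(l-y)^+$ for a cost $y$. Lowering $l$ to $l'\ge S_j$ decreases it by at most $l-l'$, with equality at $y=S_j$. Raising $l$ to $l'\le S_j$ decreases it nowhere and leaves it zero at $y=S_j$. The term $(y-h)^+$ is symmetric. Thus a shift towards $S$ never improves another set relative to $S$. ∎

## 4 Randomized Rules

The lower bounds above change the votes after seeing the outcome. Against a randomized rule, we instead fix a distribution over instances and compare the expected welfare with the expected optimum, following Yao [13]. In all these instances, every voter asks for a single cost on every project.

**Lemma 3.** *Let a randomized rule be shrink-resistant. Raising some voters' requests on project $j$ does not decrease $\Pr[S_j\ge y]$, for any $y$.*

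*Proof.* It suffices to raise one request from a degree $z$ to the next degree $z'$. This is a shift towards every set with $S_j\ge z'$, and its reverse is a shift towards every set with $S_j\le z$. So each set of the first kind weakly gains probability, and each set of the second kind weakly loses it. If $y>z$, the event $S_j\ge y$ contains only sets of the first kind. Otherwise its complement contains only sets of the second kind. ∎

Next we hide a group of agreeing voters. Suppose a project has degrees $0<y_1<\dots<y_n\le b-n$, as well as $b-n+1,\dots,b$. It is a *decoy* if each voter $i$ asks for $b-n+i$.

Fix $1\le s\le n$ and put $q=\lfloor n/s\rfloor$. For $0\le a<q$ and $1\le z\le n$, the project has a *crowd of type $(a,z)$* if:

- the first $as$ voters keep their decoy requests;
- the next $s$ voters ask for $y_z$;
- the remaining voters ask for $0$.

The rule *hits* the crowd if it funds the project at exactly $y_z$.

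**Lemma 4.** *Fix a shrink-resistant randomized rule and the votes on all projects other than $j$. Let $\beta=\Pr[S_j\ge y_1]$ when $j$ is a decoy. A crowd on $j$ of uniformly random type is hit with probability at most $4s\beta/n$.*

*Proof.* Order the types lexicographically and put the decoy last. All requests are nondecreasing along this order. Generate $S_j$ for all these instances as the same uniformly random quantile of its distribution. By Lemma 3, the resulting values are nondecreasing along the order.

If the decoy's value is below $y_1$, no type is hit. Otherwise, both $a$ and $z$ are nondecreasing along the types that are hit, so $a+z$ strictly increases. At most $q+n-1\le2n$ of the $qn$ types are then hit. The probability of a hit is thus at most $2\beta/q\le4s\beta/n$. ∎

For the upper bounds, we use the rule **Sample$(k)$**, where $1\le k\le m$. It draws a uniformly random set of $k$ projects and, independently, a uniformly random $r\in\{1,\dots,n\}$. Each drawn project $j$ gets its largest degree $y\le b/k$ such that at least $r$ voters have $h_i(j)\ge y$. The other projects are not funded.

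**Lemma 5.** *Sample$(k)$ is a lottery over resolute shrink-resistant rules. Suppose $s$ voters accept a degree $y$ of project $j$, where $0<y\le b/k$. Then $j$ yields expected cardinal welfare at least $ks^2/(2mn)$, and expected cost welfare at least $y$ times this bound.*

*Proof.* Fix the draws. A shift towards the output $S$ does not decrease the number of upper bounds that are at least $S_j$. It does not increase the corresponding number for any larger cost. So the output is unchanged.

Let $a\ge s$ voters have $h_i(j)\ge y$. Suppose that $j$ is drawn and $r=a-d$ with $0\le d<s$. Then $S_j\ge y$, and at most $d$ voters have $y\le h_i(j)<S_j$. Hence at least $s-d$ voters accept $S_j$. Each such $d$ occurs with probability $k/(mn)$, and $\sum_d(s-d)\ge s^2/2$. ∎

### 4.1 Cardinal Utility

**Theorem 5.** *For cardinal utility, the randomized price is $\Theta\big(\sqrt{mn\log(2\min\{m,n\})}\big)$.*

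*Proof.* **Lower bound.** Let $\kappa$ be the largest power of two not exceeding $\sqrt m$, and put
$$J=1+\big\lfloor\tfrac14\log_2\min\{m,n\}\big\rfloor,\qquad W=\kappa\lfloor\sqrt{nJ}\rfloor .$$
Then $\sqrt{mnJ}/4\le W\le\sqrt{mnJ}$. The *scales* are the $J$ integers $k=\kappa,\kappa/2,\dots,\kappa/2^{J-1}$. For scale $k$ we use the crowd size $s=W/k$. This is an integer with $s\le2^{J-1}\sqrt{nJ}\le4^{J-1}\sqrt n\le n$.

Let $b=4n\kappa$ and $D_j=\{0\}\cup\{2n+1,\dots,b\}$. Every valid set then funds fewer than $2\kappa$ projects. For scale $k$ we use $y_z=b/(2k)+z$, which is at most $3b/(4k)\le b-n$.

Let $I_0$ be the instance in which every project is a decoy. In the random instance $I_k$, each project independently has a crowd of uniformly random type with probability $k/m\le1/2$, and is otherwise a decoy.

Fix a shrink-resistant rule $R$. We first find a scale at which $R$ funds few projects. Let $C_k(S)$ count the projects with $S_j>b/(2k)$, so that $C_k(S)<2k$. For every valid $S$, summing a geometric series for each funded project gives
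$$\sum_k\frac{C_k(S)}k\le\sum_j\frac{4S_j}b\le4 .\tag{5}$$

If $S$ funds no project with a crowd, then $I_k$ arises from $I_0$ by shifts towards $S$. For a fixed $S$, this fails with probability at most $2\kappa k/m$. Hence
$$\Pr[R(I_k)=S]\ge(1-2\kappa k/m)\Pr[R(I_0)=S]$$
for all $S$, and therefore
$$\mathbb E\,C_k(R(I_k))\le\mathbb E\,C_k(R(I_0))+2k\cdot2\kappa k/m .$$
Divide by $k$ and sum over the scales. By (5), the sum is at most $4+8\kappa^2/m\le12$. So we can fix a scale $k$ with $\mathbb E\,C_k(R(I_k))\le12k/J$.

Each project is a decoy with probability at least $1/2$. By Lemma 4 and independence, the expected number of hits in $I_k$ is at most
$$\sum_j\frac km\cdot\frac{4s}n\Pr[S_j\ge y_1\mid j\text{ is a decoy}]\ \le\ \frac{8ks}{mn}\,\mathbb E\,C_k(R(I_k))\ \le\ \frac{96k^2s}{mnJ}.$$
Each hit yields welfare $s$. Decoy requests yield at most $1$ in total, because they exceed $b/2$ and are distinct within each project. The expected welfare is thus at most $1+96W^2/(mnJ)\le97$.

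On the other hand, any $k$ crowds can be funded together. The number $X$ of crowds has mean $k$ and variance at most $k$, so
$$\mathbb E\,OPT\ge s\,\mathbb E\min\{X,k\}=s\big(k-\tfrac12\mathbb E|X-k|\big)\ge s(k-\sqrt k/2)\ge W/2 .$$
The ratio of $R$ is at least $W/194$, as required.

**Upper bound.** Let $k_-$ and $k_+$ be the largest powers of two not exceeding $\max\{1,\sqrt{m/n}\}$ and $\min\{m,\sqrt{mn}\}$, respectively. There are $\Lambda\le2+\log_2\min\{m,n\}$ powers of two from $k_-$ to $k_+$. With probability $1/3$ each, we run LargestFirst, Sample$(k_+)$, or Sample$(k)$ with $k$ drawn uniformly from these powers.

Let $A$ be three times the expected welfare. If $OPT>0$, LargestFirst ensures that $A\ge1$. Let $S^*$ be optimal, and let $s_j$ voters accept $S^*_j$. We split the projects funded by $S^*$ into three groups.

1. Fewer than $k_-$ projects have $S^*_j>b/k_-$. They contribute at most $n(k_--1)\le\sqrt{mn}\,A$ to $OPT$.
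2. If $n\le m$, the second group consists of the projects with $S^*_j\le b/k_+$. Otherwise it is empty. In the former case $k_+>\sqrt{mn}/2$. By Lemma 5 and $s_j^2\ge s_j$, this group contributes at most $4\sqrt{mn}\,A$.
3. For each remaining project, let $k(j)$ be the largest of our powers with $S^*_j\le b/k(j)$. If $k(j)<k_+$, then $1/k(j)<2S^*_j/b$. If $k(j)=k_+$, then $n>m$ and $1/k(j)<2/m$. Hence $\sum1/k(j)\le4$. By Cauchy–Schwarz and Lemma 5,
$$\Big(\sum s_j\Big)^2\le4\sum k(j)s_j^2\le8mn\Lambda A\le8mn\Lambda A^2 .$$

Therefore $OPT\le(5+\sqrt{8\Lambda})\sqrt{mn}\,A$. ∎

### 4.2 Cost Utility

**Theorem 6.** *Let $\mu=\min\{n,\sqrt{mn}\}$. For cost utility, the randomized price is at least $\mu/20$ and at most $2\mu$.*

*Proof.* **Lower bound.** Let $b=4n$, $D_j=\{0\}\cup\{2n+1,\dots,b\}$, $y_z=2n+z$ and $s=\lfloor\mu\rfloor$. One uniformly random project has a crowd of uniformly random type, and the others are decoys.

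Every valid set funds at most one project. So when all projects are decoys, their funding probabilities sum to at most $1$. By Lemma 4, the crowd is hit with probability at most $4s/(mn)$. The expected welfare is then at most $b+sb\cdot4s/(mn)\le5b$, while $OPT\ge sb/2$. The ratio is at least $s/10\ge\mu/20$.

**Upper bound.** Theorem 2 gives the ratio $2n$. For the ratio $2\sqrt{mn}$, run LargestFirst or Sample$(1)$ with equal probability. Choose an optimal $S^*$ in which every funded degree is accepted by $s_j\ge1$ voters. Then $\sum_jS^*_j\le\min\{b,\sum_j\bar h_j\}$. By Lemmas 1 and 5, the expected welfare is at least
$$\frac14\sum_jS^*_j\Big(1+\frac{s_j^2}{mn}\Big)\ge\frac1{2\sqrt{mn}}\sum_jS^*_js_j=\frac{OPT}{2\sqrt{mn}} .\qquad∎$$

### 4.3 Cost Capped Utility

**Theorem 7.** *For cost capped utility and every integer $2\le M\le m$, the ratio $\rho$ of a shrink-resistant randomized rule satisfies*
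$$\frac1\rho\le\frac1n+\frac1{\ln M}+\frac M{m-M+1}.$$

*Proof.* Use the budget and degrees of Lemma 2. For a set $Z$ of projects, let $I_Z$ be the instance in which all voters ask for $b/M$ on the projects in $Z$, and the other projects are ladders. Draw a uniformly random set $Z'$ of $M-1$ projects, then a uniformly random $j\notin Z'$, and put $Z=Z'\cup\{j\}$.

Every valid set funds at most $M$ projects, and $I_{Z'}$ does not depend on $j$. By Lemma 3,
$$\Pr[j\text{ is funded in }I_Z]\le\Pr[j\text{ is funded in }I_{Z'}]\le\frac M{m-M+1}.$$
Given $Z$, the project $j$ is uniform in $Z$. Each funded project of $Z$ yields $nb/M$, so $Z$ contributes at most $nb\cdot M/(m-M+1)$ in expectation. The ladders contribute at most $\theta b=nb\,(1/n+1/\ln M)$. Since $OPT\ge nb$, the bound follows. ∎

**Corollary 1.** *For cost capped utility, both prices are $\Theta(\min\{n,\log m\})$. Both are $(1+o(1))\ln m$ if $m\to\infty$ and $n/\ln m\to\infty$.*

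*Proof.* The resolute rules of Theorems 2 and 4 give the upper bounds. Theorem 3 gives the deterministic lower bound. For large $m$, Theorem 7 with $M=\lfloor m/\ln^2m\rfloor$ gives $1/\rho\le1/n+(1+o(1))/\ln m$. For bounded $m$, the trivial lower bound of $1$ suffices. ∎

The lower bounds in Theorems 6 and 7 use shrink-resistance only through Lemma 3. They therefore hold for every rule that satisfies the conclusion of that lemma.

## 5 Summary

Shrink-resistance separates the four utility notions for ranged approval votes. It costs nothing for distance disutility, and at most a logarithmic factor for cost capped utility. For cost and cardinal utility, no deterministic rule does essentially better than a greedy rule that reads only the largest upper bound on each project. Randomization can help for these two notions, but the loss remains polynomial. These results give a further reason for the recommendation of $R_{\|\,\|}$ in [1].

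Two questions remain. Our lower bounds use a number of degrees that grows with the number of voters, and we have not determined the prices when this number is bounded. For cost capped utility, the second-order term of the price is also open.
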